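# The Limits of Nesterov's Extrapolation in the Individual Convergence of Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Tao, Pan, Wu, and Tao stated that Nesterov's extrapolation gives the projected subgradient (PSG) method an individual convergence rate of $O(1/\sqrt t)$ on every closed convex set. We show that this statement is false and determine the correct rates. The worst-case error of their method is $\Theta(\log t/\sqrt t)$, already in $\mathbb R^{11}$ and with exact gradients. On each fixed problem the error is $o(\log t/\sqrt t)$, and examples in $\mathbb R^{11}$ come arbitrarily close to this bound. The stated rate does hold when the solution set is bounded, and it is then attained by a single function in $\mathbb R^9$. We also characterize, up to constants, the best dimension-free guarantees of arbitrary stepsize and momentum schedules on unconstrained problems. For nondecreasing $\varphi$, the rate $\varphi(t)/\sqrt t$ is attainable if and only if $\sum_t 1/(t\varphi(t)^2)<\infty$. In particular, no schedule attains even $O(\sqrt{\log t/t})$.

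## I. INTRODUCTION

This article concerns the problem

$$\min f(\mathbf w),\quad\text{s.t.}\quad \mathbf w\in\mathbf Q \tag{1}$$

with a nonsmooth convex objective $f$ and a closed convex feasible set $\mathbf Q\subseteq\mathbb R^N$. Following [1], we call the convergence of the last iterate *individual convergence*.

The best dimension-free rate for (1) is $1/\sqrt t$ [2]. With the usual decreasing stepsizes, the individual rate of PSG on bounded sets is $\Theta(\log t/\sqrt t)$ [3], [4]. The logarithm can be removed if the number of iterations is known in advance [5], [6]. If it is not known, Kornowski and Shamir [7] showed that the best rate of PSG on bounded sets is $\Theta(\sqrt{\log t/t})$.

Momentum has been proposed as a remedy. A constant momentum factor does not suffice [8], but a factor increasing to one gives $O(1/\sqrt t)$ for the heavy-ball method on bounded sets [9]. On unbounded sets, this rate is attained by methods that also shrink the iterates toward the initial point [8], [10]. Tao *et al.* [1] stated that Nesterov's extrapolation [11] attains it with no boundedness, no shrinking, and no known horizon.

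There is reason to expect their statement to hold at least in fixed dimension. The deterministic lower bounds of [4], [7], and [8] use a dimension that grows with the horizon. In fixed dimension, PSG with a constant stepsize tuned to the horizon loses no logarithm, even on unbounded sets [12]. The one-dimensional logarithmic lower bound of [13] is for noisy subgradients.

We show that the method of [1] nevertheless loses a full logarithm in dimension 11, without noise. To our knowledge, this is the first deterministic lower bound of this order for a momentum subgradient method in fixed dimension. We prove matching upper bounds. We then show that, in the dimension-free setting, no other schedule repairs the rate.

Section II recalls the method. Section III gives its exact rates in fixed dimension, Section IV treats arbitrary parameters, and Section V concludes. The lemmas and proofs are in the Appendix.

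## II. PSG WITH NESTEROV'S EXTRAPOLATION

Starting from $\mathbf w_0=\mathbf w_1\in\mathbf Q$, the method computes, for $t\ge1$,

$$\begin{cases}\mathbf y_t=\mathbf w_t+\beta_t(\mathbf w_t-\mathbf w_{t-1}),&\beta_t=\theta_t(\theta_{t-1}^{-1}-1)\\ \mathbf w_{t+1}=P[\mathbf y_t-a_t\mathbf g_t],&\mathbf g_t\in\partial f(\mathbf y_t).\end{cases}\tag{2}$$

Here $P$ is the projection onto $\mathbf Q$, $a_t>0$, $\theta_t\in(0,1]$, and $\theta_0=\theta_1=1$. The parameters of [1] are

$$\theta_t=\frac2{t+1},\qquad a_t=(t+1)^{-3/2}\qquad(t\ge1).\tag{3}$$

They give $\beta_1=0$ and $\beta_t=1-3/(t+1)$ for $t\ge2$. Since $\mathbf y_t$ may leave $\mathbf Q$, we bound the subgradients everywhere.

*Assumption 1:* The function $f$ is convex and $M$-Lipschitz on $\mathbb R^N$, and the solution set $\mathbf W^*$ of (1) is nonempty.

Let $f^*$ be the optimal value, and write

$$\Delta_t=f(\mathbf w_t)-f^*,\qquad R_t=\operatorname{dist}(\mathbf w_t,\mathbf W^*).$$

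An instance is *normalized* if Assumption 1 holds with $M=1$ and $R_1\le1$.

Theorem 1 in [1, Sec. IV] asserts that $\Delta_t=O(1/\sqrt t)$ under (3). Its proof claims that the auxiliary sequence

$$\mathbf z_t=\mathbf w_t+\theta_t^{-1}(\mathbf y_t-\mathbf w_t)$$

is bounded. The inequality invoked there, [1, eq. (30)], bounds $\|\mathbf z_{t+1}-\mathbf w^*\|^2$ by an average of its earlier values plus a term that does not tend to zero. This allows logarithmic growth.

Decreasing stepsizes cause a related difficulty in online learning on unbounded sets [14], where the loss may change at every step. The question here is whether one fixed convex function can cause such growth.

## III. INDIVIDUAL CONVERGENCE IN FIXED DIMENSION

We first state what the method does guarantee.

*Theorem 1:* Let Assumption 1 hold, and run (2) with the parameters (3). Then

$$\Delta_t\le\frac{2(R_1^2+M^2\log t)}{\sqrt t}\qquad(t\ge2).$$

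Moreover, $\Delta_t=o(\log t/\sqrt t)$. If $\mathbf W^*$ is bounded, then $\Delta_t=O(1/\sqrt t)$.

Our main result shows that the first two bounds are sharp.

*Theorem 2:* Consider (2) with the parameters (3) and $\mathbf Q=\mathbb R^{11}$.

(a) There is $c>0$ such that, for every sufficiently large $T$, some normalized instance has

$$\Delta_T\ge c\,\frac{\log T}{\sqrt T}.$$

(b) For every positive sequence $\rho_t\to0$, some normalized instance has

$$\limsup_{t\to\infty}\frac{\sqrt t\,\Delta_t}{\rho_t\log t}=\infty.$$

In both cases, $f$ is differentiable at every $\mathbf y_t$, and $\|\mathbf w_t\|$ grows like $\sqrt{\log t}$.

The third bound of Theorem 1 is also sharp. Longer steps make the rate worse, even in fixed dimension.

*Theorem 3:* Let $1<p\le3/2$, $\theta_t=2/(t+1)$, and $a_t=(t+1)^{-p}$. There are $c>0$ and a normalized instance, with $\mathbf Q$ the unit ball of $\mathbb R^9$, such that $\Delta_t\ge c\,t^{1-p}$ for all large $t$.

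Some remarks relate these results to earlier work.

1) Theorem 2(b) refutes the stated rate even if its constant may depend on $f$, $N$, and the initial point. It also refutes the stochastic regularized version for general convex losses in [1, Sec. VI], which contains (2) as a special case. It does not concern the strongly convex results or the experiments of [1], where the solution sets are bounded.

2) We prescribe the iterates and then verify that a convex function generates them, as in convex interpolation [15]. One planar component follows a shrinking cycle on roots of unity. Such cycles were used for the smooth heavy-ball method in [16]. Three further components are spirals with different frequencies. A component may violate the convexity inequalities at some time lags, but the others have room to spare at those lags.

3) The remaining room lets us apply a small outward force in two more coordinates. This is close in spirit to the accumulation of oracle errors in accelerated methods [17]. In our example the oracle is exact, and the force comes from the other coordinates of the same objective.

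## IV. EXTENSION TO ARBITRARY PARAMETERS

We now take $\mathbf Q=\mathbb R^N$, $\mathbf w_0=\mathbf w_1$, and consider

$$\begin{cases}\mathbf y_t=\mathbf w_t+\gamma_t(\mathbf w_t-\mathbf w_{t-1}),\qquad \mathbf g_t\in\partial f(\mathbf y_t)\\ \mathbf w_{t+1}=\mathbf w_t+\beta_t(\mathbf w_t-\mathbf w_{t-1})-a_t\mathbf g_t.\end{cases}\tag{4}$$

A *schedule* is any predetermined choice of $a_t>0$ and $0\le\gamma_t\le\beta_t$. It need not be monotone, and $\beta_t$ may exceed one. The scheme includes Nesterov's method ($\gamma_t=\beta_t$), the heavy-ball method ($\gamma_t=0$), and the subgradient method ($\beta_t=0$).

Let $\mathcal E_t$ be the supremum of $\Delta_{t+1}$ over all dimensions, normalized instances, and choices of subgradients.

*Theorem 4:* For every schedule, there is a positive sequence with $\sum_k\xi_k^2\le1$ such that

$$\mathcal E_t\ge\frac1{15(\xi_1+\dots+\xi_t)}\qquad\text{for all }t.$$

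Conversely, for every such sequence, some choice of parameters in (2) gives $\mathcal E_t\le2/(\xi_1+\dots+\xi_t)$ for all $t$. Consequently, for positive nondecreasing $\varphi$, some schedule has $\mathcal E_t=O(\varphi(t)/\sqrt t)$ if and only if

$$\sum_{t\ge1}\frac1{t\,\varphi(t)^2}<\infty.\tag{5}$$

The lower bound of [7] has no momentum, and that of [8] assumes constant momentum and polynomial stepsizes. Theorem 4 covers all schedules. It excludes even the rate $\sqrt{\log t/t}$, which plain PSG attains on bounded sets [7]. Thus no momentum schedule can replace the shrinking step of [8] and [10].

## V. CONCLUSION

The method of [1] has individual rate $1/\sqrt t$ when the solution set is bounded. Without that condition, it loses a logarithm already in dimension 11. Retuning reduces the dimension-free loss only as far as (5) permits.

We have not tried to minimize the dimensions 9 and 11. The examples for Theorem 4 have dimension up to $t$, and we do not know whether that theorem holds in fixed dimension.

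## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line. We often use the following *rescaling*. Replacing $f$ by $\epsilon^2f(\cdot/\epsilon)$, and scaling $\mathbf Q$ and $\mathbf w_1$ by $\epsilon$, multiplies the iterates and the Lipschitz constant by $\epsilon$. It multiplies the errors by $\epsilon^2$.

### A. Upper Bounds

Put $\eta_t=a_t/\theta_t$ and $A_t=a_t/\theta_t^2$. From (2), we have $\mathbf z_1=\mathbf w_1$ and

$$\mathbf y_t=(1-\theta_t)\mathbf w_t+\theta_t\mathbf z_t,\qquad \mathbf w_{t+1}=(1-\theta_t)\mathbf w_t+\theta_t\mathbf z_{t+1}.\tag{6}$$

Hence $\mathbf w_t$ and $\mathbf y_t$ are convex combinations of $\mathbf z_1,\dots,\mathbf z_t$, with weights that do not depend on $f$. The next one-step estimate is standard [1], [18].

*Lemma 1:* Let $D_t=f(\mathbf w_{t+1})-f(\mathbf y_t)-\langle\mathbf g_t,\mathbf w_{t+1}-\mathbf y_t\rangle$. For every $\mathbf x\in\mathbf Q$,

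$$\begin{aligned}A_t[f(\mathbf w_{t+1})-f(\mathbf x)]+\tfrac12\|\mathbf z_{t+1}-\mathbf x\|^2\le{}&(1-\theta_t)A_t[f(\mathbf w_t)-f(\mathbf x)]+\tfrac12\|\mathbf z_t-\mathbf x\|^2\\&+A_tD_t-\tfrac12\|\mathbf z_{t+1}-\mathbf z_t\|^2.\end{aligned}$$

Also $A_tD_t\le2M\eta_t\|\mathbf z_{t+1}-\mathbf z_t\|$, so the last line is at most $2M^2\eta_t^2$.

*Proof:* Let $\mathbf x'=(1-\theta_t)\mathbf w_t+\theta_t\mathbf x\in\mathbf Q$. Convexity and the projection inequality give

$$\begin{aligned}a_t[f(\mathbf w_{t+1})-f(\mathbf x')-D_t]&\le a_t\langle\mathbf g_t,\mathbf w_{t+1}-\mathbf x'\rangle\\&\le\tfrac12\|\mathbf y_t-\mathbf x'\|^2-\tfrac12\|\mathbf w_{t+1}-\mathbf x'\|^2-\tfrac12\|\mathbf w_{t+1}-\mathbf y_t\|^2.\end{aligned}$$

Use $f(\mathbf x')\le(1-\theta_t)f(\mathbf w_t)+\theta_tf(\mathbf x)$ and (6), and divide by $\theta_t^2$. Finally, $D_t\le2M\|\mathbf w_{t+1}-\mathbf y_t\|=2M\theta_t\|\mathbf z_{t+1}-\mathbf z_t\|$. ∎

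*Proof of Theorem 1:* Under (3), $A_t=\sqrt{t+1}/4$ and $\eta_t=1/(2\sqrt{t+1})$. With $A_0=1/4$,

$$(1-\theta_t/2)A_t=\sqrt{1-\theta_t/2}\,A_{t-1}\le(1-\theta_t/4)A_{t-1}.\tag{7}$$

Let $\mathbf w^*$ be the solution nearest to $\mathbf w_1$. Summing Lemma 1 with $\mathbf x=\mathbf w^*$, and using $\theta_1=1$, gives

$$A_{t-1}\Delta_t+\tfrac12\|\mathbf z_t-\mathbf w^*\|^2\le\tfrac12(R_1^2+M^2\log t)\qquad(t\ge2).$$

This proves the first bound and shows that $\|\mathbf w_t-\mathbf w^*\|=O(\sqrt{\log t})$.

Suppose that $(\mathbf w_t-\mathbf w^*)/\sqrt{\log t}\to\mathbf u$ along a subsequence. For each $\lambda\ge0$, the point $\mathbf w^*+\lambda\mathbf u$ is a limit of points on the segments $[\mathbf w^*,\mathbf w_t]$. Since $\Delta_t\to0$, it lies in $\mathbf W^*$. Along the subsequence, therefore,

$$R_t\le\|\mathbf w_t-\mathbf w^*-\sqrt{\log t}\,\mathbf u\|=o(\sqrt{\log t}).$$

By compactness, $R_t=o(\sqrt{\log t})$ along the whole sequence. If $\mathbf W^*$ is bounded, then so are the sublevel sets of $f$ on $\mathbf Q$, and $R_t=O(1)$.

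We now use a moving reference point, a device also found in [3] and [6]. Let $\mathbf x_t$ be the midpoint of $\mathbf w_t$ and its projection onto $\mathbf W^*$, and put

$$G_{t+1}=A_t\Delta_{t+1}+\tfrac12\|\mathbf z_{t+1}-\mathbf x_t\|^2.$$

Since $f(\mathbf x_t)-f^*\le\Delta_t/2$, Lemma 1 and (7) give

$$G_{t+1}\le(1-\theta_t/4)A_{t-1}\Delta_t+\tfrac12\|\mathbf z_t-\mathbf x_t\|^2+M^2\theta_t.\tag{8}$$

For $t\ge2$, write $\theta=\theta_{t-1}$, $\mathbf d=\mathbf z_t-\mathbf w_{t-1}$, $\mathbf e=\mathbf w_{t-1}-\mathbf x_{t-1}$, and $\mathbf x_t-\mathbf x_{t-1}=\theta\mathbf v$. Then $\mathbf w_t-\mathbf w_{t-1}=\theta\mathbf d$ and $\|\mathbf e\|=R_{t-1}/2$. Firm nonexpansiveness of the projection onto $\mathbf W^*$ implies

$$\langle\mathbf v,\mathbf d\rangle\ge\max\{\|\mathbf v\|^2,\tfrac12\|\mathbf d\|^2\},\qquad\|\mathbf v\|\le\|\mathbf d\|.$$

Hence

$$\begin{aligned}\|\mathbf z_t-\mathbf x_t\|^2=\|\mathbf d+\mathbf e-\theta\mathbf v\|^2&\le\|\mathbf d+\mathbf e\|^2-\tfrac\theta2\|\mathbf d\|^2+2\theta\|\mathbf d\|\|\mathbf e\|\\&\le\|\mathbf d+\mathbf e\|^2-\tfrac\theta4\|\mathbf d\|^2+4\theta\|\mathbf e\|^2\\&\le(1-\theta/8)\|\mathbf z_t-\mathbf x_{t-1}\|^2+2\theta R_{t-1}^2.\end{aligned}$$

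Substituting in (8) and using $\theta_t\le\theta\le2\theta_t$, we obtain

$$G_{t+1}\le(1-\theta_t/8)G_t+\theta_t(2R_{t-1}^2+M^2)\le\max\{G_t,\ 16R_{t-1}^2+8M^2\}.$$

So $G_t=o(\log t)$ in general, and $G_t=O(1)$ if $\mathbf W^*$ is bounded. The remaining claims follow from $\Delta_t\le4G_t/\sqrt t$. ∎

### B. The Construction in Dimension Nine

Fix $p\in(1,3/2]$, $\theta_t=2/(t+1)$, and $a_t=(t+1)^{-p}$. A *block* consists of a sequence of points $(\mathbf w_t)_{t\ge1}$ and a sequence of numbers $(b_t)_{t\ge1}$. Given a block, define $\mathbf y_t$ by (2) and set

$$\mathbf g_t=\frac{\mathbf y_t-\mathbf w_{t+1}}{a_t},\qquad\ell_t(\mathbf w)=\langle\mathbf g_t,\mathbf w\rangle-b_t,\qquad\Gamma(s,t)=\ell_s(\mathbf y_s)-\ell_t(\mathbf y_s).$$

When blocks are placed in orthogonal coordinates, the quantities $b_t$, $\ell_t(\mathbf y_t)$, and $\Gamma(s,t)$ add. Giving a block *weight* $K$ means multiplying its points by $\sqrt K$ and its numbers $b_t$ by $K$. This multiplies all three quantities by $K$.

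For $s\ne t$, write

$$m=\min\{s,t\},\qquad n=|s-t|,\qquad\delta=\frac n{\max\{s,t\}},\qquad E(t)=t^{1-p}.$$

We identify $\mathbb R^2$ with $\mathbb C$.

*Lemma 2:* Let $\max\{1/4,\,3/2-p\}<\alpha\le1/2$, and put

$$r(x)=x^{3/2-p-\alpha},\qquad\phi(x)=\frac{x^\alpha}\alpha,\qquad\chi=\frac{1/2-\alpha}{p-1}\in[0,1).$$

Consider the spiral block $\mathbf w_t=r(t)e^{i\phi(t)}$, $b_t=\chi E(t)$. Its vectors $\mathbf g_t$ are bounded, and $\ell_t(\mathbf y_t)=(1-\chi+o(1))E(t)$. With $d=|e^{i\phi(s)}-e^{i\phi(t)}|$ and $m$ large,

$$\frac{\Gamma(s,t)}{E(m)}\ge\begin{cases}c(d^2+\chi\delta^2)-Cm^{-\alpha}(d+\delta)-C/m,&\delta\le1/2\\ c\chi-Cm^{-\alpha},&\delta>1/2.\end{cases}\tag{9}$$

*Proof:* Let $w(x)=r(x)e^{i\phi(x)}$, $\omega(x)=x^{\alpha-1}$, and $\sigma(x)=x^{\alpha-1/2}$. Then $r$ is strictly decreasing, $\sigma$ is nonincreasing, $\sigma r=E$, and $x^pr\omega^2=\sigma$. Also $1/x\le\omega\le x^{-1/2}$, and $|w^{(j)}|=O(r\omega^j)$ for $j\le4$. Taylor's formula gives

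$$\begin{aligned}\mathbf y_t-\mathbf w_{t+1}&=-(\mathbf w_{t+1}-2\mathbf w_t+\mathbf w_{t-1})-\tfrac3{t+1}(\mathbf w_t-\mathbf w_{t-1})\\&=-w''(t)-3w'(t)/t+O(r(t)\omega(t)^2/t).\end{aligned}$$

Direct differentiation shows that $w''+3w'/x=-\omega^2wH$, where $H(x)=1+ik_1x^{-\alpha}+k_2x^{-2\alpha}$ for real constants $k_1,k_2$. With $\bar{\mathbf g}_t=\sigma(t)e^{i\phi(t)}$, we therefore have

$$\mathbf g_t=\bar{\mathbf g}_t\,(H(t)+O(1/t)),\qquad\mathbf y_t=\mathbf w_t\,(1+O(t^{-\alpha})).\tag{10}$$

The first two assertions follow.

Let $\bar\Gamma$ be obtained from $\Gamma$ by replacing $\mathbf g$ with $\bar{\mathbf g}$ and $\mathbf y$ with $\mathbf w$. Since $b_t=-\int_t^\infty\sigma'r\,dx$,

$$\bar\Gamma(s,t)=\tfrac12\sigma(t)r(s)d^2+\int_t^s\sigma'(x)[r(s)-r(x)]\,dx.$$

The integral vanishes if $\alpha=1/2$. If $\alpha<1/2$, every part of the interval contributes a nonnegative amount, and the integral is at least $cE(m)\delta^2$. For $\delta\le1/2$, this follows from $|\sigma'(x)|\ge c\sigma(m)/m$ and $|r(s)-r(x)|\ge cr(m)|s-x|/m$. For $\delta>1/2$, it follows by keeping only $x\in[4m/3,5m/3]$.

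It remains to compare $\Gamma$ with $\bar\Gamma$. By (10), $|\Gamma-\bar\Gamma|\le CE(m)m^{-\alpha}$, which proves the second case of (9). If $\delta\le1/2$, then $|\bar{\mathbf g}_s-\bar{\mathbf g}_t|\le C\sigma(m)(d+\delta)$ and $|H(s)-H(t)|\le Cm^{-\alpha}\delta$. Hence

$$\mathbf g_s-\mathbf g_t=(\bar{\mathbf g}_s-\bar{\mathbf g}_t)H(s)+O\big(\sigma(m)(m^{-\alpha}\delta+1/m)\big).$$

Taking the inner product with $\mathbf y_s$ gives $|\Gamma-\bar\Gamma|\le CE(m)[m^{-\alpha}(d+\delta)+1/m]$. This proves the first case. ∎

*Lemma 3:* There is a block in $\mathbb R^9$ with bounded $\mathbf w_t$ and $\mathbf g_t$ such that, for all distinct $s,t\ge1$,

$$b_t\ge cE(t),\qquad\ell_t(\mathbf y_t)\ge cE(t),\qquad\Gamma(s,t)\ge cE(m)\delta^2.\tag{11}$$

*Proof:* We treat long lags, short lags, and the initial iterations in turn.

*Step 1: Three spirals.* Choose $\max\{1/4,\,3/2-p\}<\alpha_1<\alpha_2<\alpha_3=1/2$. Combine the corresponding spirals with weights $1,K,1$, where $K\ge1$. Let $J=\Gamma(s,t)/E(m)$ for this combination, and let $d_j$ be the value of $d$ for spiral $j$. We claim that, for suitable $K$ and $L$ and all large $m$,

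$$J\ge c\max\{\delta^2,1/m\}\qquad\text{whenever }n\ge L.\tag{12}$$

For $\delta>1/2$, this is immediate from (9). Suppose that $\delta\le1/2$. The phase difference of spiral $j$ lies between $\frac12nm^{\alpha_j-1}$ and $nm^{\alpha_j-1}$. Hence

$$d_j+\delta\le2nm^{\alpha_j-1},\qquad\text{and}\qquad d_j\ge\tfrac14nm^{\alpha_j-1}\ \text{ if }n\le m^{1-\alpha_j}.\tag{13}$$

We use (9) in two ways. Young's inequality gives

$$J\ge c_0(d_1^2+K\delta^2)-C_0m^{-2\alpha_1}\tag{14}$$

for $m\ge m_0(K)$. The constants $c_0,C_0$ do not depend on $K$, because the losses from spirals 2 and 3 are $O(Km^{-2\alpha_2})=o(m^{-2\alpha_1})$. Alternatively, the first bound in (13) gives

$$J\ge c\,d_3^2-CKn/m.\tag{15}$$

Fix $K$ with $c_0K\ge4C_0+1$, and consider three ranges of $n$.

- If $n\ge m^{1-\alpha_1}$, then $\delta\ge m^{-\alpha_1}/2$, so (14) gives $J\ge\delta^2$.
- If $\sqrt m\le n\le m^{1-\alpha_1}$, then $d_1^2\ge m^{2\alpha_1-1}/16$. This dominates $m^{-2\alpha_1}$ because $\alpha_1>1/4$. So (14) gives $J\ge\delta^2$ for large $m$.
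- If $L\le n\le\sqrt m$, then $d_3^2\ge n^2/(16m)$. For a sufficiently large fixed $L$, (15) gives $J\ge n/m$.

In the first two ranges $\delta^2\ge1/(4m)$, so (12) follows. We take $L\ge3$ odd. For the remaining lags $1\le n<L$, (15) gives $\Gamma(s,t)\ge-Cm^{-p}$.

*Step 2: A shrinking cycle.* Let $\zeta=-e^{i\pi/L}$, which is a primitive $L$th root of unity. For the planar block $\mathbf w_t=t^{-p}\zeta^t$, $b_t=0$, we have

$$\mathbf y_t=t^{-p}\zeta^t\big(2-\zeta^{-1}+O(1/t)\big),\qquad\mathbf g_t=\zeta^t\big(2+2\cos(\pi/L)+O(1/t)\big).$$

Therefore

$$\Gamma(s,t)=s^{-p}\big(2+2\cos(\pi/L)\big)\langle1-\zeta^{t-s},\,2-\zeta^{-1}\rangle+O(m^{-p-1}).$$

The argument of $2-\zeta^{-1}=2+e^{-i\pi/L}$ lies in $(-\pi/L,0)$. Thus $1$ is the unique $L$th root of unity having the largest inner product with it. The displayed inner product is consequently nonnegative, and it is positive for $1\le n<L$.

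Add this block with a sufficiently large fixed weight. For $1\le n<L$ and large $m$, the total $\Gamma$ is then at least $m^{-p}\ge E(m)\delta^2$. For $n\ge L$, the loss is $O(E(m)/m^2)$, which (12) absorbs. The contribution to $\ell_t(\mathbf y_t)$ is $o(E(t))$.

We now have a block in $\mathbb R^8$ satisfying (11) for $s,t\ge t_0$, for some $t_0\ge3$. Its values $b_t$ and $\ell_t(\mathbf y_s)$ are bounded over all $s,t$.

*Step 3: The initial iterations.* On the real line, take $w_t=\epsilon^t$ for $t\le t_0$ and $w_t=0$ afterward. Then $y_1=\epsilon$, $y_2=\epsilon^2$, and

$$y_t=-\beta_t\epsilon^{t-1}(1+O(\epsilon))\qquad(3\le t\le t_0+1).$$

Also $g_t=(y_t/a_t)(1+O(\epsilon))$ for $t\le t_0+1$, while $y_t=g_t=0$ for larger $t$. For small $\epsilon$,

$$y_3<y_4<\dots<y_{t_0+1}<0<y_2<y_1,$$

and the $g_t$ are ordered in the same way. So there is a strictly convex $C^1$ function $\Phi$ with $\Phi(0)=\Phi'(0)=0$ and $\Phi'(y_t)=g_t$ for all $t$.

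Choose $b_t$ so that $\ell_t$ is the tangent to $\Phi$ at $y_t$. The quantities $b_t$, $\ell_t(y_t)$, and $\Gamma(s,t)$ are nonnegative and take finitely many values. The first two are positive for $t\le t_0$, and the third is positive for $s\ne t$ with $m\le t_0$. Adding this block with a sufficiently large weight gives (11) for all indices. ∎

*Proof of Theorem 3:* For the block of Lemma 3, define

$$f=\max\Big\{0,\ \sup_{t\ge1}\ell_t\Big\}.\tag{16}$$

This function is convex and Lipschitz, and $f\ge0=f(\mathbf 0)$. For fixed $s$, (11) gives $\ell_s(\mathbf y_s)>0$ and

$$\inf_{t\ne s}\Gamma(s,t)\ge cE(s)/(s+1)^2>0.$$

Since the slopes are bounded, $f=\ell_s$ near $\mathbf y_s$. Thus $\nabla f(\mathbf y_s)=\mathbf g_s$, and the unconstrained method generates exactly the points of the block. Moreover,

$$f(\mathbf w_{t+1})\ge\ell_t(\mathbf w_{t+1})=\ell_t(\mathbf y_t)-a_t\|\mathbf g_t\|^2\ge ct^{1-p}-Ct^{-p}.$$

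Rescale so that $f$ is 1-Lipschitz and all iterates lie in the unit ball. Projection onto that ball then has no effect. ∎

### C. Two More Coordinates

Now let $p=3/2$ and $\tau_t=1+\log t$. Let $(\lambda_t)$ be a nonincreasing sequence in $(0,1/10]$ with $\lambda_t-\lambda_{t+1}\le1/t$. For a constant $\kappa\in(0,1]$, put

$$\mathbf u_t=\frac\kappa{\sqrt{t\tau_t}}(1,\lambda_t),\qquad(X_t,Y_t)=\sum_{k<t}\eta_k\mathbf u_k.$$

Then $X_t\sim\kappa\sqrt{\log t}$ and $\lambda_tX_t\le Y_t\le X_t/10$.

Call $h:\mathbb R^2\to\mathbb R$ *admissible* if it is convex, $C^1$, and 1-Lipschitz, with $h\ge0=h(\mathbf 0)$ and $0\le-\partial_1h\le\partial_2h$. Consider the method on $h$ with the external force $\mathbf u_t$, started at $\mathbf x_0=\mathbf x_1=\mathbf 0$:

$$\mathbf q_t=\mathbf x_t+\beta_t(\mathbf x_t-\mathbf x_{t-1}),\qquad\mathbf x_{t+1}=\mathbf q_t-a_t(\nabla h(\mathbf q_t)-\mathbf u_t).\tag{17}$$

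Superscripts denote coordinates. Put $I_t=\sum_{k<t}\eta_k\partial_2h(\mathbf q_k)$.

*Lemma 4:* For every admissible $h$,

$$x_t^{(1)},\,q_t^{(1)}\ge X_t-1,\qquad q_t^{(2)}\le Y_t,\qquad x_t^{(2)}\ge Y_t-I_t-1,\tag{18}$$

$$\|\mathbf x_t\|,\,\|\mathbf q_t\|\le2.2X_t+7,\qquad\|\mathbf q_{t+1}-\mathbf q_t\|\le C\sqrt{\tau_t}/t,\tag{19}$$

where $C$ is absolute.

*Proof:* The auxiliary sequence of (17) satisfies $\mathbf z_1=\mathbf 0$ and $\mathbf z_{t+1}=\mathbf z_t+\eta_t(\mathbf u_t-\nabla h(\mathbf q_t))$.

First let $h=0$. Then $\mathbf z_t=(X_t,Y_t)$ and

$$\mathbf x_{t+1}-\mathbf z_{t+1}=(1-\theta_t)(\mathbf x_t-\mathbf z_t-\eta_t\mathbf u_t).$$

Since $\|\eta_t\mathbf u_t\|\le\theta_t$, induction shows that $\mathbf x_t$, and hence $\mathbf q_t$, is within distance 1 of $(X_t,Y_t)$. For general $h$, we have $z_k^{(1)}\ge X_k$ and $z_k^{(2)}=Y_k-I_k$. The sequences $Y_k$ and $I_k$ are nonnegative and nondecreasing. Averaging with the weights from (6) gives (18).

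Next apply Lemma 1 at step $k$ to the function $h-\langle\mathbf u_k,\cdot\rangle$, with reference point $\mathbf 0$. The linear term does not affect $D_k$, and $2\eta_k\le1$. Using (6) and (7), we get

$$A_kh(\mathbf x_{k+1})+\tfrac12\|\mathbf z_{k+1}\|^2\le A_{k-1}h(\mathbf x_k)+\tfrac12\|\mathbf z_k\|^2+\eta_k\langle\mathbf u_k,\mathbf z_{k+1}\rangle+\|\mathbf z_{k+1}-\mathbf z_k\|.$$

Let $Z=\max_{k\le t}\|\mathbf z_k\|$ and $U=\sum_{k<t}\eta_k\|\mathbf u_k\|\le1.1X_t$. Since $\|\nabla h\|\le2\partial_2h$ and $I_t=Y_t-z_t^{(2)}\le U+Z$,

$$\sum_{k<t}\|\mathbf z_{k+1}-\mathbf z_k\|\le U+2I_t\le3U+2Z.$$

Summation now gives $Z^2/2\le UZ+3U+2Z$, so $Z\le2U+7$. This proves the first part of (19). The second part follows from

$$\mathbf q_{t+1}-\mathbf q_t=\theta_{t+1}(\mathbf z_{t+1}-\mathbf x_{t+1})+\theta_t(\mathbf z_{t+1}-\mathbf z_t).\qquad∎$$

The next lemma realizes the external force inside one convex objective.

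*Lemma 5:* There is an absolute $\kappa>0$ with the following property. For every sequence $(\lambda_t)$ as above and every admissible $h$, there is a convex function $f$ on $\mathbb R^9\times\mathbb R^2$ such that

$$f(\mathbf w,\mathbf x)\ge h(\mathbf x),\qquad\min f=f(\mathbf 0)=0,$$

and the Lipschitz constant of $f$ is bounded by an absolute constant. Let $(\mathbf w_t)$ be the block of Lemma 3. Started at $(\mathbf w_1,\mathbf 0)$, the unconstrained method (2), (3) on $f$ generates $(\mathbf w_t,\mathbf x_t)$, and $f$ is differentiable at every query point.

*Proof:* All constants below are independent of $\kappa$, $(\lambda_t)$, and $h$. We have

$$\|\mathbf u_k-\mathbf u_{k+1}\|\le C\kappa k^{-3/2}\tau_k^{-1/2},\qquad\|\mathbf q_k\|\le C\sqrt{\tau_k}.$$

Define

$$\tilde b_t=-\sum_{k\ge t}\langle\mathbf u_k-\mathbf u_{k+1},\mathbf q_k\rangle,\qquad\tilde\ell_t(\mathbf x)=-\langle\mathbf u_t,\mathbf x\rangle-\tilde b_t,$$

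and let $\tilde\Gamma(s,t)=\tilde\ell_s(\mathbf q_s)-\tilde\ell_t(\mathbf q_s)$. Both $|\tilde b_t|$ and $|\tilde\ell_t(\mathbf q_t)|$ are at most $C\kappa t^{-1/2}$. We claim that

$$\tilde\Gamma(s,t)\ge-C\kappa m^{-1/2}\delta^2.\tag{20}$$

For $\delta\le1/2$, this follows from (19) and the identity

$$|\tilde\Gamma(s,t)|=\Big|\sum_{k=m}^{m+n-1}\langle\mathbf u_k-\mathbf u_{k+1},\,\mathbf q_s-\mathbf q_k\rangle\Big|.$$

For $\delta>1/2$, (18) and (19) give

$$q_s^{(1)}+\lambda_tq_s^{(2)}\ge X_s-1-(2.2X_s+7)/10\ge-2.$$

So $\langle\mathbf u_t,\mathbf q_s\rangle\ge-2\kappa t^{-1/2}$. Then (20) follows from $\tilde\Gamma(s,t)=\tilde\ell_s(\mathbf q_s)+\langle\mathbf u_t,\mathbf q_s\rangle+\tilde b_t$.

Here $E(t)=t^{-1/2}$. For small $\kappa$, the affine functions $\ell_t(\mathbf w)+\tilde\ell_t(\mathbf x)$ therefore satisfy (11) at the points $(\mathbf y_t,\mathbf q_t)$, with $c/2$ in place of $c$. Set

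$$f(\mathbf w,\mathbf x)=\max\Big\{0,\ \sup_{t\ge1}\big[\ell_t(\mathbf w)+\tilde\ell_t(\mathbf x)\big]\Big\}+h(\mathbf x).$$

As for (16), the first term is Lipschitz, vanishes at the origin, and equals its $t$th affine piece near $(\mathbf y_t,\mathbf q_t)$. Thus

$$\nabla f(\mathbf y_t,\mathbf q_t)=(\mathbf g_t,\ \nabla h(\mathbf q_t)-\mathbf u_t),$$

and induction identifies the iterates. ∎

*Proof of Theorem 2:* Fix $\kappa$ from Lemma 5. After one absolute rescaling, it suffices to prove the lower bounds for $h(\mathbf x_t)$. The growth of the iterates follows from (18) and (19).

Let $\psi(v)=\sqrt{1+\max\{v,0\}^2}-1$. This function is convex and $C^1$. It vanishes for $v\le0$ and satisfies $0\le\psi'\le1$ and $\psi(v)\ge v-1$. For $T$ with $Y_T\ge8$, put

$$\epsilon_T=\frac{Y_T}{8\sqrt T},\qquad\nu_T=\frac{Y_T}{24X_T},\qquad h_T(\mathbf x)=\epsilon_T\,\psi(x^{(2)}-\nu_Tx^{(1)}).$$

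Any finite or countable sum of such functions is admissible if the sum of their coefficients $\epsilon_T$ is at most $1/2$.

Suppose that such a sum $h$ contains $h_T$ and has $I_T\le3Y_T/8$. By (18), $x_T^{(2)}\ge Y_T/2$. By (19) and $X_T\ge80$, we have $\nu_Tx_T^{(1)}\le3\nu_TX_T=Y_T/8$. Hence

$$h(\mathbf x_T)\ge\epsilon_T\Big(\frac{3Y_T}8-1\Big)\ge\frac{Y_T^2}{32\sqrt T}.\tag{21}$$

(a) Take $\lambda_t=1/10$ and $h=h_T$, with $T$ large. Since $\sum_{k<T}\eta_k\le\sqrt T$, we have $I_T\le\epsilon_T\sqrt T=Y_T/8$. The claim follows from (21) and $Y_T=X_T/10$.

(b) Let $\mu_t=\min\{1/10,\ \sup_{k\ge t}(\rho_k+1/\tau_k)^{1/4}\}$. Define

$$\lambda_1=1/10,\qquad\lambda_{t+1}=\max\{\mu_{t+1},\ \lambda_t-1/t\}.$$

This sequence meets the standing requirements and satisfies $\lambda_t\ge\mu_t$. It tends to zero because $\mu_t\to0$ and $\sum1/t=\infty$. Consequently,

$$Y_t\to\infty,\qquad Y_t=o(X_t),\qquad\frac{Y_t^2}{\rho_t\log t}\to\infty.\tag{22}$$

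For each $\nu>0$, choose an integer $B(\nu)$ such that $Y_t\le\nu(X_t-1)$ for all $t\ge B(\nu)$. By (18), $\nabla h_T(\mathbf q_t)=\mathbf 0$ for $t\ge B(\nu_T)$, whichever admissible $h$ drives (17). So the term $h_T$ contributes at most $\epsilon_T\sqrt{\min\{t,B(\nu_T)\}}$ to $I_t$.

Choose $T_1<T_2<\cdots$ recursively, with $Y_{T_1}\ge8$ and $\epsilon_{T_1}\le1/4$, so that for $j\ge2$,

$$\epsilon_{T_j}\le\tfrac12\epsilon_{T_{j-1}},\qquad\sum_{k<j}\epsilon_{T_k}\sqrt{B(\nu_{T_k})}\le\frac{Y_{T_j}}8.$$

This is possible because $\epsilon_T\to0$ and $Y_T\to\infty$. The function $h=\sum_jh_{T_j}$ is admissible, and

$$I_{T_j}\le Y_{T_j}/8+2\epsilon_{T_j}\sqrt{T_j}=3Y_{T_j}/8.$$

Thus (21) holds at every $T_j$, and (22) completes the proof. ∎

### D. Arbitrary Schedules

Unrolling (4) gives

$$\mathbf w_{t+1}=\mathbf w_1-\sum_{k\le t}W_{tk}\mathbf g_k,\qquad W_{tk}=a_k\sum_{j=k}^t\prod_{l=k+1}^j\beta_l.$$

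Set $W_{tk}=0$ for $k>t$. Each $W_{tk}$ is nondecreasing in $t$. Let $S_t=\sum_kW_{tk}$ and $V_t=\sum_kW_{tk}^2$.

*Lemma 6:* For every schedule and every $t\ge1$,

$$\mathcal E_t\ge\min\Big\{\frac12,\frac1{4S_t}\Big\}\qquad\text{and}\qquad\mathcal E_t\ge\frac{V_t}{9S_t}.$$

*Proof:* For the first bound, take $f(w)=\epsilon|w|$ and $w_1=1$, with $\epsilon=\min\{1,1/(2S_t)\}$. By induction, $y_s\ge w_{s+1}=1-\epsilon S_s\ge1/2$ for $s\le t$. So $f(w_{t+1})\ge\epsilon/2$.

For the second bound, we use a new coordinate at each step, as in [2] and [4]. Work in $\mathbb R^t$, with standard basis $\mathbf e_1,\dots,\mathbf e_t$. Let $\mathbf w_1=\mathbf 0$ and $\mathbf d=(W_{t1},\dots,W_{tt})/(2S_t)$, so that $\|\mathbf d\|\le1/2$. Run (4) for $t$ steps with

$$\mathbf g_s=\begin{cases}\mathbf e_s-\mathbf d,&\langle\mathbf d,\mathbf y_s\rangle<0\\ \mathbf e_s,&\text{otherwise.}\end{cases}$$

Then $\mathbf w_{t+1}=-S'\mathbf d$ for some $S'\ge S_t$. We claim that

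$$y_k^{(k)}\ge0,\qquad y_s^{(k)}\le y_k^{(k)}\qquad(1\le s,k\le t).\tag{23}$$

Fix $k$ and let $v_s=w_{s+1}^{(k)}-w_s^{(k)}$. Then $v_0=0$, and $v_s\ge\beta_sv_{s-1}$ for $s\ne k$. So the $k$th coordinate is nondecreasing up to time $k$, and $y_k^{(k)}\ge w_k^{(k)}\ge0$.

From time $k$ on, once an increment is nonnegative, all later increments are too. The coordinate is therefore largest at one of the times $k$ and $t+1$. Since $w_{t+1}^{(k)}\le0$, we get $w_s^{(k)}\le w_k^{(k)}$ for all $s\le t+1$. For $s\ne k$, the condition $0\le\gamma_s\le\beta_s$ gives $y_s^{(k)}\le\max\{w_s^{(k)},w_{s+1}^{(k)}\}$. This proves (23).

Now define

$$f(\mathbf w)=\max\{0,-\langle\mathbf d,\mathbf w\rangle\}+\max\Big\{0,\ \max_{k\le t}\big(w^{(k)}-y_k^{(k)}\big)\Big\}.$$

By (23), $f\ge0=f(\mathbf 0)$ and $\mathbf g_s\in\partial f(\mathbf y_s)$ for every $s\le t$. Moreover, $f(\mathbf w_{t+1})\ge S_t\|\mathbf d\|^2=V_t/(4S_t)$. The function is $(3/2)$-Lipschitz, so rescaling by $2/3$ gives the bound. ∎

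*Proof of Theorem 4:* If $S_t<1/2$, Lemma 6 gives $\mathcal E_t\ge1/2$. Otherwise it gives $13\mathcal E_t\ge(1+V_t)/S_t$. With $\bar\xi_k=\sup_tW_{tk}/(1+V_t)$, in both cases

$$\frac1{\mathcal E_t}\le2+\frac{13S_t}{1+V_t}\le2+13\sum_{k\le t}\bar\xi_k.$$

Since $W_{tk}$ and $V_t$ are nondecreasing in $t$,

$$\bar\xi_k^{\,2}\le\sum_{j\ge1}\frac{W_{jk}^2-W_{j-1,k}^2}{(1+V_j)^2}.$$

Summing over $k$, we obtain

$$\sum_k\bar\xi_k^{\,2}\le\sum_{j\ge1}\frac{V_j-V_{j-1}}{(1+V_j)^2}\le\int_0^\infty\frac{dv}{(1+v)^2}=1.$$

Take $\xi_1=(2+13\bar\xi_1)/15$ and $\xi_k=13\bar\xi_k/15$ for $k\ge2$. By the triangle inequality, $\sum_k\xi_k^2\le1$. This proves the lower bound.

For the converse, take $\eta_t=\xi_t/2$, $A_t=\sum_{k\le t}\eta_k$, $\theta_t=\eta_t/A_t$, and $a_t=\theta_t\eta_t$. Then $(1-\theta_t)A_t=A_{t-1}$, with $A_0=0$. Summing Lemma 1 gives

$$A_t\mathcal E_t\le\tfrac12+2\sum_k\eta_k^2\le1,$$

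which is the stated upper bound.

Finally, Hardy's inequality [19] states that $\sum_t\big(t^{-1}\sum_{k\le t}\xi_k\big)^2\le4\sum_k\xi_k^2$. Every schedule therefore satisfies

$$\sum_{t\ge1}\frac1{(t\,\mathcal E_t)^2}\le900,$$

so (5) is necessary. If (5) holds, take $\xi_k=c/(\sqrt k\,\varphi(k))$ with $c$ small. Then $\sum_{k\le t}\xi_k\ge c\sqrt t/\varphi(t)$, and the upper bound gives $\mathcal E_t=O(\varphi(t)/\sqrt t)$. ∎
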